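# The Price of a Sharp Corner in Any-m Feasible Arm Identification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In any-$m$ feasible arm identification, an agent spends a fixed budget on $K>m$ vector-valued arms and must name $m$ whose means lie in a polyhedron $P$. We ask what it costs not to know the *margin*, the depth in $P$ of the $m$th deepest arm. The answer depends on the sharpest corner of $P$.

For sub-Gaussian arms with unit variance proxy and positive margin, we define a complexity $G_m$. With the margin known, an error exponent of order $1/G_m$ is attainable. This order is locally minimax when exactly $m$ arms are feasible. Without the margin, the best uniform guarantee of the form $1/(LG_m)$ has
$$L=(2+o(1))\,\kappa^2\log\Big(1+\frac{K-m}{\kappa^2}\Big)\qquad\text{as }K-m\to\infty,$$
where $\kappa$ is the condition number of the sharpest corner. This holds uniformly over polyhedral cones, and for each fixed polytope. For cones, we also determine $L$ up to universal constants when the margin lies in a known interval $[\epsilon,B]$ with $B\ge2\epsilon$.

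## 1 INTRODUCTION

Pure exploration bandits model a trial in which many options are sampled and a few are kept. In the fixed-budget setting, the length of the trial is chosen beforehand, and an algorithm is judged by how fast its error probability falls with that length.

Katz-Samuels and Bagherjeiran [12] introduced *any-$m$ feasible arm identification* to screen bidding strategies against several business criteria. Each arm has a mean in $\mathbb R^D$, the criteria form a polyhedron $P$, and any $m$ arms with means in $P$ will do. Their algorithm, MD-APT-ANY, starts from a procedure that would work if the margin were known. It then tries successively halved guesses of the margin. Its guarantee sees $P$ only through its diameter and the distances of the arms to its boundary.

We ask whether the shape of $P$ affects the cost of not knowing the margin. An agent that knows the margin can dismiss arms near a sharp corner cheaply, because they are far from every deep point of $P$. How far they are depends strongly on the margin, so different guesses call for different allocations.

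We measure this cost for sub-Gaussian arms with positive margin, in the limit of a large budget. The benchmark is the complexity attainable with a known margin.

For a fixed cone or polytope, the worst-case loss in the error exponent is a factor asymptotic to $2\kappa^2\log(K-m)$. Here $\kappa^2=1$ for one threshold, $\kappa^2=D$ for $D$ thresholds, and $\kappa^2=D(D^2-1)/6$ for the constraint $x_1\le\dots\le x_D$. For cones with large $\kappa$ and $K-m$, even knowing the margin within a factor of two leaves an unbounded loss.

## 2 RELATED WORK

We know of no earlier result relating the cost of an unknown margin to the shape of the feasible region.

Locatelli et al. [15] introduced APT for classifying scalar arms against a threshold. Katz-Samuels and Scott [13] extended it to polyhedra as MD-APT, on which [12] builds. Finding good scalar arms has been studied with fixed confidence [11] and with a fixed or unknown budget [10]. Zhao et al. [17] quantify the benefit of having many good arms, which we do not pursue.

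In best arm identification, not knowing the complexity costs a factor of order $\log K$ [1, 4]. Komiyama et al. [14] study minimax exponents relative to a general benchmark. Degenne [5] calls the resulting factor a difficulty ratio and shows that it can be as large as $K$. Goldberger [7] sharpens the lower bound for best arm identification, and Balagopalan et al. [2] convert fixed-confidence algorithms to fixed-budget ones with logarithmic losses. These works do not evaluate the ratio for a polyhedral criterion.

We borrow several ideas. Our lower bounds move one arm at a time, as in [4, 5], and use widely separated scales, as in [7]. Our main algorithm adapts Successive Rejects [1] and its accept-and-reject variant [3]. Its analysis uses the fact that a wrongly rejected arm must lose to many others, which Wang et al. [16] also exploit. Algorithm 3 samples optimistically, as in [1, 11]. The number $\kappa$ is a classical condition number for linear inequalities [6, 8].

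## 3 SETUP

Let $P=\{x\in\mathbb R^D:a_j^\top x\le b_j,\ j=1,\dots,M\}$, with $M\ge1$, unit vectors $a_j$, and nonempty interior. We assume that $P$ is either a *cone* (all $b_j=0$ after a translation) or a *polytope* (bounded). Norms are Euclidean. The *depth*
$$h(x)=\operatorname{dist}(x,P^c)-\operatorname{dist}(x,P)$$
is 1-Lipschitz, and on $P$ it equals $\min_j(b_j-a_j^\top x)$. For $\gamma>0$, put $P_\gamma=\{x:h(x)\ge\gamma\}$. Define
$$\kappa=\max_{x\in\partial P}\ \min\{\|v\|:\ a_j^\top v\le-1\text{ for all }j\text{ with }a_j^\top x=b_j\}.$$
Thus $\kappa\in[1,\infty)$ is the distance from the tip of the sharpest corner to the nearest center of a unit ball fitting in that corner. For a cone, the maximum is attained at the origin.

There are $K$ independent arms. Arm $i$ yields i.i.d. vectors $X$ with mean $\mu_i$ and $\mathbb Ee^{u^\top(X-\mu_i)}\le e^{\|u\|^2/2}$ for all $u$. A *Gaussian instance* has laws $N(\mu_i,I)$. Arm $i$ is *feasible* if $\mu_i\in P$.

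Write $h_i=h(\mu_i)$, fix $1\le m<K$, and put $k=K-m$. The *margin* $\Gamma$ is the $m$th largest $h_i$. **We assume throughout that $\Gamma>0$.**

An algorithm makes at most $T$ pulls and returns $m$ arms. It errs if any of them is infeasible. Its exponent on an instance is
$$E=\liminf_{T\to\infty}-\tfrac1T\log\mathbb P(\text{error}).$$

The complexity used in [12] is $H_m=\sum_i(|h_i|+\Gamma)^{-2}$. Ours is
$$G_m=\sum_id_i^{-2},\qquad d_i=\begin{cases}\max(h_i,\Gamma)&\mu_i\in P,\\ \operatorname{dist}(\mu_i,P_\Gamma)&\mu_i\notin P.\end{cases}$$
For $q\ge1$ we also use
$$G^{(q)}=\sum_{h_i\ge0}\max(h_i,\Gamma)^{-2}+q^{-2}\sum_{h_i<0}(\Gamma-h_i)^{-2}.$$
Since $h$ is 1-Lipschitz,
$$\Gamma^{-2}\le G_m\le G^{(1)}\le4H_m.\tag{1}$$

The *price* is
$$L=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac1{G_mE},$$
where algorithms may depend on $P,K,m,T$. Restricting the supremum to $\Gamma\in[\epsilon,B]$ defines $L_{[\epsilon,B]}$. Finally, let
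$$\Lambda_q=\sum_{i=1}^k\frac{q^2}{q^2+i},\qquad\Lambda=\Lambda_\kappa.$$
The sum $\Lambda_q$ is within 1 of $q^2\log(1+k/q^2)$. It is at least $1/2$, and it tends to infinity with $k$, uniformly in $q\ge1$.

## 4 ALGORITHMS

Each subroutine reads an arm's samples from the beginning and makes a new pull only when the stored samples run out. We write $N_i$ for the number it has read and $\hat\mu_i$ for their mean.

**Background.** For a positive 1-Lipschitz function $g$, let APT$(g,n)$ be the following form of the rule in [13, 15]. Read one sample of each arm. Then, $n$ times, read a sample of an arm minimizing the index $\sqrt{N_i}\,g(\hat\mu_i)$. Let $\hat\rho$ be the largest of these $n$ minima.

The procedure TEST$(\gamma,n)$ runs APT$(g_\gamma,n)$ with
$$g_\gamma(x)=\max\{\operatorname{dist}(x,P_\gamma),\operatorname{dist}(x,P^c)\}\ge\gamma/2.$$
Using the estimates from the moment when $\hat\rho$ was attained, it accepts the arms with $\operatorname{dist}(\hat\mu_i,P^c)\ge\operatorname{dist}(\hat\mu_i,P_\gamma)$. Our first result justifies the benchmark $G_m$.

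**Theorem 1.**

1. *An algorithm that is given $\Gamma$ can attain $E\ge1/(32G_m)$.*
2. *Let $\mu$ have exactly $m$ feasible arms. Every algorithm has $E\le2/G_m(\mu)$ on some Gaussian instance that has the same margin, differs from $\mu$ in at most two means, and has complexity at most $3G_m(\mu)$.*

**The Algorithm.** MD-SCREEN does not use the margin. It first accepts enough arms that few remain to be found. It then forms a shortlist, holding arms that look deep and dropping arms that look shallow. Last, it checks the shortlist. Ties are broken arbitrarily.

> **Algorithm 1** CERTIFY$(S,p,R)$
>
> 1. Give each arm in $S$ the score $-\infty$.
> 2. Repeat $R$ times: read one sample from each of the $|S|-p+1$ lowest-scoring arms, and replace its score by $\max\{\text{score},\sqrt{N_i}\,h(\hat\mu_i)\}$.
> 3. Return the $p$ highest-scoring arms.

> **Algorithm 2** MD-SCREEN$(q,\delta,U)$
>
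> 1. Set $w=\delta^{-2}$, $m'=\min(m,\lceil\delta k\rceil)$, and $n_j=\Big\lceil\dfrac{(1+9\delta)^2U}{1+(j-2w)_+/q^2}\Big\rceil$.
> 2. If $m'<m$, let $Z=$ CERTIFY$\big(\{1,\dots,K\},\,m-m',\,\lfloor\frac{4U+m}{m'+1}\rfloor+1\big)$. Otherwise let $Z=\emptyset$.
> 3. Let the *active* set $S$ consist of the arms outside $Z$, and let the *held* set $F$ be empty.
> 4. While $|S|+|F|>m'+w$:
>    - Estimate each active mean from its first $n_{|S|}$ samples. Let $z^+$ and $z^-$ be the largest and smallest values of $h(\hat\mu_i)$ over $S$.
>    - If $|F|<m'-w$ and $z^++z^-\ge0$, move an arm attaining $z^+$ from $S$ to $F$.
>    - Otherwise drop from $S$ an arm attaining $z^-$.
> 5. Return $Z\,\cup$ CERTIFY$(S\cup F,\,m',\,\lfloor16wU\rfloor+m+1)$.

Put $\phi(s)=KT\exp\big(-(s-\sqrt D)_+^2/2\big)$.

**Theorem 2.** *Let $q\ge1$, let $1/\delta\ge10$ be an integer, and let $T>2wK$ with $w=\delta^{-2}$. Set*
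$$Q=(1+30\delta)\Lambda_q+17\delta^{-4},\qquad U=(T-2wK)/Q.$$
*Then MD-SCREEN uses at most $T$ pulls. With $\rho^2=U/G^{(q)}$, it errs with probability at most $\phi(\rho)+\phi(\delta\rho)^w$. In particular, $E\ge1/(2QG^{(q)})$.*

Taking $q=\kappa$ leads to our main result.

**Theorem 3.** *There is a universal constant $C$ such that, for every cone $P$ and all $1\le m<K$,*
$$2\Lambda\le L\le2\Lambda+C\Lambda^{4/5}.$$
*For a polytope, the same holds after adding to the upper bound a constant that depends only on $P$.*

For an orthant or a box, $\kappa^2=D$, so the price is asymptotic to $2D\log(1+k/D)$. For the cone $x_1\le\dots\le x_D$ with $D\ge2$, the minimizer is $v_i=\sqrt2\,(i-\frac{D+1}2)$, so $\kappa^2=D(D^2-1)/6$. The synthetic experiments in [12] use these two cones with $D=5$, where $\kappa^2$ is 5 and 20.

The lower bound uses margins of very different sizes. To determine the price over a limited range $[\epsilon,B]$, set
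$$\bar\kappa=\min(\kappa,\sqrt{k+1}),\qquad\omega=\bar\kappa B/\epsilon.$$
The next algorithm guesses the confidence radius in place of the margin.

> **Algorithm 3** MD-RANGE$(\epsilon,B,T)$
>
> 1. Set $R=\lceil\log_2(32\omega)\rceil$ and $n=\lfloor T/(R+2)\rfloor-K$. Obtain $\hat\rho$ from APT$(|h|+\bar\kappa B,\,n)$.
> 2. For $s=0,\dots,R$, start a new round with $\rho_s=2^{-s}\hat\rho$. Read one sample of each arm, then repeat:
>    - Let $C_i$ be the closed ball of radius $\rho_s/\sqrt{N_i}$ about $\hat\mu_i$. Accept each arm with $C_i\subset P$.
>    - If at least $m$ arms are accepted in this round, return $m$ of them. Otherwise, if the round has read $K+n$ samples, end it.
>    - Read a sample of the unaccepted arm with the largest $\max_{x\in C_i}h(x)$.
> 3. Return any $m$ arms.

**Theorem 4.** *There are universal constants $c,C>0$ such that, for every cone $P$, all $1\le m<K$, and all $B\ge2\epsilon>0$,*
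$$c\min\{\log\omega,\Lambda\}\le L_{[\epsilon,B]}\le C\min\{\log\omega,\Lambda\}.$$

Since $\Lambda\ge\frac12\min(k,\lfloor\kappa^2\rfloor)$, knowing the margin within a factor of two leaves a price of order $\log(2\bar\kappa)$.

**Intuition for the price.** Place arms $0,\dots,k$ just outside one wall of a sharp corner, at rapidly growing distances from its tip. Suppose arm $i$ actually lies inside, at the greatest depth available nearby. At that margin, arms farther from the tip cost almost nothing to dismiss. Each of the $i$ arms nearer the tip costs about $1/\kappa^2$ as much as arm $i$. So arm $i$ is owed a share $1/(1+i/\kappa^2)$ of the budget. An agent that does not know the margin owes all these shares but one, and they add up to $\Lambda$.

**Comparison with MD-APT-ANY.** The bound stated in [12] has exponent of order $1/(H_m\log(B/\epsilon))$, provided $\operatorname{diam}P\le2B$ and $\epsilon<\Gamma/2$. Theorem 2 with $q=1$ gives order $1/(H_m\log(k+1))$ and needs neither $\epsilon$ nor $B$. MD-RANGE replaces $H_m$ by $G_m$ for cones, at the cost of $\bar\kappa$ inside the logarithm. If $m=1$ and $k\ge\kappa^2$ infeasible arms crowd the tip, $G_m$ is smaller than $H_m$ by a factor of order $\kappa^2$.

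Uniform allocation followed by selection of the $m$ deepest estimates is correct whenever every estimate is within $\Gamma/2$ of its mean. By (1) and (2) below, it has $E\ge\Gamma^2/(8K)\ge1/(8KG_m)$. If $m\le K/2$ and $k\le\kappa^2$, then $L\ge2\Lambda\ge K/2$. In that regime, uniform allocation is within a factor 16 of the optimal price.

## 5 PROOFS

### 5.1 Preliminaries

Let $\hat\mu_{i,n}$ be the mean of the first $n$ samples of arm $i$, and put
$$\xi_i=\max_{n\le T}\sqrt n\,\|\hat\mu_{i,n}-\mu_i\|.$$
Hsu, Kakade and Zhang [9] show that if $\mathbb Ee^{u^\top Y}\le e^{\|u\|^2/2}$ for all $u\in\mathbb R^D$, then $\mathbb P(\|Y\|^2>D+2\sqrt{Dt}+2t)\le e^{-t}$ for all $t>0$. A union bound and independence of the arms give, for each integer $p\ge1$,
$$\mathbb P(\text{at least }p\text{ arms have }\xi_i\ge s)\le\phi(s)^p.\tag{2}$$

The first lemma is a form of Hoffman's bound [8].

**Lemma 1.** *There is $\gamma_P>0$, infinite for cones, such that $G^{(\kappa)}\le G_m$ whenever $\Gamma\le\gamma_P$. For polytopes, $P_{\gamma_P}\neq\emptyset$.*

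*Proof.* Call a set $J$ of constraints *compatible* if all of them are tight at one point of $P$. For a cone, every set is compatible. For a polytope and an incompatible $J$, compactness gives $\min_{y\in P}\max_{j\in J}(b_j-a_j^\top y)>0$. Choose $\gamma_P$ below all these minima and below $\max h$.

Let $x\notin P$, and let $y$ be its projection on $P_\Gamma$. Then $x-y=\sum_{j\in J}\lambda_ja_j$ with $\lambda_j\ge0$, where the constraints in $J$ have slack exactly $\Gamma$ at $y$. Since $\Gamma\le\gamma_P$, the set $J$ is compatible. So some $v$ with $\|v\|\le\kappa$ has $a_j^\top v\le-1$ on $J$, and
$$\textstyle\sum_j\lambda_j\le-v^\top(x-y)\le\kappa\|x-y\|.$$
Since $a_j^\top x-b_j\le\operatorname{dist}(x,P)=-h(x)$,
$$\|x-y\|^2=\sum_j\lambda_j(a_j^\top x-b_j+\Gamma)\le\kappa\|x-y\|\,(\Gamma-h(x)).$$
Thus $d_i\le\kappa(\Gamma-h_i)$ for every infeasible arm. ∎

The next lemma follows the argument of [15].

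**Lemma 2.** *Suppose all $\xi_i<\rho$ and $n\ge K$. With $V=\sum_ig(\mu_i)^{-2}$, APT$(g,n)$ satisfies*
$$\sqrt{n/V}-\rho<\hat\rho<\sqrt{2n/V}+\rho.$$
*Let $V_\gamma=\sum_ig_\gamma(\mu_i)^{-2}$. If $n\ge4\rho^2V_\gamma$, then TEST$(\gamma,n)$ accepts every arm in $P_\gamma$ and no infeasible arm.*

*Proof.* Each index differs from $\sqrt{N_i}\,g(\mu_i)$ by less than $\rho$. Some arm receives at least $n/(Vg(\mu_i)^2)$ of the $n$ adaptive samples. Just before the last of them, $N_i$ is at least that number and the arm's index is minimal. This gives the lower bound. At every time $\sum_iN_i\le2n$, so some arm has $N_i\le2n/(Vg(\mu_i)^2)$. This gives the upper bound.

At the moment used by TEST, every index therefore exceeds $\rho$. An arm in $P_\gamma$ has $\sqrt{N_i}\operatorname{dist}(\hat\mu_i,P_\gamma)<\rho$. An infeasible arm has $\sqrt{N_i}\operatorname{dist}(\hat\mu_i,P^c)<\rho$. In each case the other distance is strictly larger. ∎

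We have $g_\Gamma(\mu_i)=d_i$ unless $0\le h_i<\Gamma$, and in that case $g_\Gamma(\mu_i)\ge\Gamma/2=d_i/2$. Hence
$$V_\Gamma\le4G_m.\tag{3}$$

**Lemma 3.** *Suppose all $\xi_i<\rho$. Let $Y\subset S$ consist of at least $p$ arms of positive depth. If*
$$R\,(|Y|-p+1)>\sum_{i\in Y}(4\rho^2h_i^{-2}+1),$$
*then CERTIFY$(S,p,R)$ returns only feasible arms.*

*Proof.* An infeasible arm always has score below $\rho$. If one is returned, at least $|S|-p+1$ final scores are below $\rho$. Scores never decrease, so every sample was read from an arm with score below $\rho$.

An arm of $Y$ has score above $\rho$ once $N_i\ge4\rho^2/h_i^2$. It was therefore sampled at most $4\rho^2h_i^{-2}+1$ times. But each round omits only $p-1$ arms, so it samples at least $|Y|-p+1$ arms of $Y$. This contradicts the hypothesis. ∎

The last lemma adapts the change of measure in [4, 5]. Its base point $\theta$ need not have positive margin.

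**Lemma 4.** *Let $\theta$ be a vector of $K$ means, and let $J$ be a set of at least two arms. For $i\in J$, let the Gaussian instance $\theta^{(i)}$ be obtained by moving arm $i$ a distance $\ell_i>0$. Suppose no output is correct for two of these instances. Given weights $\sigma_i>0$, put $W=\sum_i\sigma_i-\max_i\sigma_i$. Then every algorithm has $E\le\sigma_i\ell_i^2/(2W)$ on some $\theta^{(i)}$.*

*Proof.* Let $T_i$ be the total number of pulls of arm $i$. The instances for which a given output is wrong have total weight at least $W$. So, on every outcome, there is an $i$ for which the output is wrong and $T_i\le\sigma_iT/W$. For some $i$, this event has probability at least $1/K$ under the Gaussian law with means $\theta$.

The log-likelihood ratio of $\theta$ to $\theta^{(i)}$ is $T_i\ell_i^2/2+\zeta$. Under $\theta$, the term $\zeta$ is a sum of martingale differences with variance at most $T\ell_i^2$. By Chebyshev's inequality, $\zeta\le\ell_i\sqrt{2KT}$ except with probability $1/(2K)$. Hence
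$$\mathbb P_{\theta^{(i)}}(\text{error})\ge\frac1{2K}\exp\Big(-\frac{T\sigma_i\ell_i^2}{2W}-\ell_i\sqrt{2KT}\Big).$$
Some $i$ satisfies this for infinitely many $T$. ∎

### 5.2 Proof of Theorem 1

For part 1, run TEST$(\Gamma,T-K)$ and return $m$ accepted arms, or any $m$ arms if too few are accepted. Take $\rho^2=(T-K)/(16G_m)$. By Lemma 2, (2) and (3), the error probability is at most $\phi(\rho)$ for $T\ge2K$.

For part 2, let arms $1,\dots,m$ be feasible, with $h_m=\Gamma$. Write $G_m(\mu)=G_++G_-$ for the contributions of the feasible and infeasible arms. To *raise* an infeasible arm, project it on $P_\Gamma$. To *lower* an arm of depth $d>0$, move it a distance $\sqrt2\,d$ along the outer normal of a nearest facet, which makes it infeasible.

Suppose $G_-\ge G_+$. Obtain $\theta$ by lowering arm $m$, and take $J=\{m,\dots,K\}$. Let $\theta^{(m)}=\mu$, and for $i>m$ obtain $\theta^{(i)}$ from $\theta$ by raising arm $i$. Use $\sigma_i=d_i^{-2}$, computed at $\mu$. Then $W=G_-$.

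Suppose instead $G_+>G_-$. Obtain $\theta$ by raising arm $K$, and take $J=\{1,\dots,m,K\}$. Obtain $\theta^{(i)}$ from $\theta$ by lowering arm $i$. Use $\sigma_i=h(\theta_i)^{-2}$. Then $W=G_+$.

In both cases, each $\theta^{(i)}$ has margin $\Gamma$ and exactly $m$ feasible arms, and these feasible sets are distinct. At most two means differ from $\mu$, so the complexity is at most $G_m(\mu)+2\Gamma^{-2}\le3G_m(\mu)$. Since $\sigma_i\ell_i^2\le2$ and $W\ge G_m(\mu)/2$, Lemma 4 completes the proof. ∎

### 5.3 Proof of Theorem 2

**Budget.** If line 2 calls CERTIFY, then $m'\ge\delta k$ and each round reads $k+m'+1\le K$ samples. So line 2 uses at most $(4U+m)(1+1/\delta)+K$ samples.

Since $n_j$ is nonincreasing, line 4 uses at most
$$\sum_{j=1}^{k+m'}n_j\le K+(1+9\delta)^2U\big(2w+(1+\delta)\Lambda_q\big)$$
samples. Here we used $m'-2w\le\delta k$ and the fact that the terms of $\Lambda_q$ decrease.

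Line 5 uses at most $(w+1)(16wU+m+1)$ samples. For $\delta\le1/10$ we have $(1+9\delta)^2(1+\delta)\le1+30\delta$ and $w\ge100$. The three bounds therefore sum to at most $QU+2wK=T$.

**The good event.** Fix any $\rho>0$ with $\rho^2G^{(q)}\le U$. Call arm $i$ *quiet* if $\xi_i<\delta\rho$, and *noisy* otherwise. Let $\mathcal E_\rho$ be the event that all $\xi_i<\rho$ and fewer than $w$ arms are noisy. By (2),
$$\mathbb P(\mathcal E_\rho^c)\le\phi(\rho)+\phi(\delta\rho)^w.$$
Since $w\delta^2=1$, this bound is $\exp(-\rho^2/2+o(T))$ when $\rho^2$ grows linearly in $T$. It remains to prove that the output is correct on $\mathcal E_\rho$.

**The first acceptances.** The $m$ deepest arms satisfy $\sum\rho^2h_i^{-2}\le U$. Lemma 3, with these arms as $Y$, shows that all arms in $Z$ are feasible.

Among the other arms, fix $m'$ deepest ones and call them *top* arms. Let $\Gamma'$ be their smallest depth. Only $m-m'$ arms were removed, so $\Gamma'\ge\Gamma$. Let $G'$ be the sum defining $G^{(q)}$, restricted to arms outside $Z$ and with $\Gamma'$ in place of $\Gamma$. Then $\rho^2G'\le U$.

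At a step with $j$ active arms, put $r=\rho/\sqrt{n_j}$. Each active depth is estimated with error below $r$, and each quiet one with error below $\delta r$. We will use the following implication.

> **(A)** If $y\ge\Gamma'$ and fewer than $2w$ active arms have $h_i\notin[\Gamma'-y,\,y]$, then $y\ge(1+9\delta)r$.

To prove it, note that an arm of depth $\Gamma'$ contributes at least $y^{-2}$ to $G'$. At least $(j-2w)_+$ other arms each contribute at least $(qy)^{-2}$. Thus
$$(1+9\delta)^2r^2\le\frac{\rho^2}{U}\Big(1+\frac{(j-2w)_+}{q^2}\Big)\le\frac{\rho^2G'y^2}{U}\le y^2.$$

**The shortlist.** We claim that the final set $S\cup F$ contains $m'$ arms of depth at least $\delta\Gamma'/2$. This is clear if no top arm is dropped. Otherwise, let $\tau$ be the first step that drops one.

*Holding steps before $\tau$.* At such a step $|F|<m'-w$, so more than $w$ top arms are active. One of them is quiet, which gives $\Gamma'<z^++\delta r$. Since $z^-\ge-z^+$, every quiet active arm has $|h_i|<z^++\delta r$.

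Applying (A) with $y=2(z^++\delta r)$ yields $r\le2z^+$. If the arm $f$ being held is quiet, then $h_f>(1-2\delta)z^+$. Every quiet active arm has $h_i<(1+2\delta)z^+$. As $\delta\le1/10$,
$$h_i<(1+5\delta)h_f\quad\text{for every quiet arm }i\text{ active at this or a later step.}\tag{4}$$
Taking $i$ to be the quiet top arm gives $h_f>\Gamma'/2$.

*Step $\tau$.* A top arm attains $z^-$, so $z^->\Gamma'-r$. Hence
$$h_i>\Gamma'-(1+\delta)r\quad\text{for every quiet active arm.}\tag{5}$$
Suppose that $\Gamma'<(1+2\delta)r$, and set $y=(1+8\delta)r$. Then $y\ge(1+5\delta)\Gamma'$, and by (5) every quiet active arm has $h_i>\Gamma'-y$. There are three cases.

- If $z^++z^-<0$, then $z^+<r$. Every quiet active arm has $h_i<(1+\delta)r\le y$.
- If $F$ contains a quiet arm that is not top, that arm has depth at most $\Gamma'$. By (4), every quiet active arm has $h_i<y$.
- Otherwise $|F|\ge m'-w$, and all non-top arms of $F$ are noisy. If there are $p$ of them, at most $w+p$ top arms are active, and fewer than $w-p$ active arms are noisy. All other active arms are quiet and have $h_i\le\Gamma'\le y$.

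In each case (A) applies and gives $(1+8\delta)r\ge(1+9\delta)r$, a contradiction.

So $r\le\Gamma'/(1+2\delta)$, and (5) gives $h_i>\delta\Gamma'/2$ for every quiet active arm. We have already shown this for every quiet held arm. The final shortlist consists of $m'+w$ arms that were active or held at step $\tau$. Fewer than $w$ of them are noisy, which proves the claim.

**The final check.** Let $Y$ consist of the $m'$ arms in the claim. Each has $h_i^{-2}\le4w\max(h_i,\Gamma')^{-2}$, so
$$\sum_{i\in Y}(4\rho^2h_i^{-2}+1)\le16wU+m'.$$
By Lemma 3, line 5 returns only feasible arms. ∎

### 5.4 Upper Bounds in Theorems 3 and 4

**Theorem 3 for cones.** Take $q=\kappa$. Lemma 1 and Theorem 2 give $L\le2Q$. With $1/\delta=\max(10,\lceil\Lambda^{1/5}\rceil)$ and $\Lambda\ge1/2$, this is at most $2\Lambda+C\Lambda^{4/5}$.

**Theorem 3 for polytopes.** For every instance,
$$g_\Gamma\le g_{\gamma_P}+\operatorname{diam}P\le(1+2\operatorname{diam}P/\gamma_P)\,g_{\gamma_P}.$$
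By (3), $V_{\gamma_P}\le c_PG_m$ for a constant $c_P$ depending only on $P$.

First run TEST$(\gamma_P,\lceil4c_PU\rceil)$. If it accepts at least $m$ arms, return $m$ of them. Otherwise run MD-SCREEN$(\kappa,\delta,U)$, with $\delta$ as above. The total budget is at most $(Q+4c_P)U$ plus a term independent of $U$.

Let $\rho^2=U/G_m$, and suppose $\mathcal E_\rho$ holds. For large $U$, Lemma 2 shows that an early return is correct, and that one occurs if $\Gamma\ge\gamma_P$. If $\Gamma<\gamma_P$, Lemma 1 gives $\rho^2G^{(\kappa)}\le U$, so MD-SCREEN is correct by Section 5.3. Hence $L\le2Q+8c_P$.

**Theorem 4.** Theorem 3 already gives $L_{[\epsilon,B]}\le L=O(\Lambda)$. It remains to analyze MD-RANGE. Put $V=\sum_i(|h_i|+\bar\kappa B)^{-2}$. We claim that
$$G_m/(4\omega^2)\le V\le2G_m.\tag{6}$$
The left inequality follows from $|h_i|+\bar\kappa B\le\omega(|h_i|+\Gamma)$ and (1).

For the right inequality, feasible arms have $d_i\le h_i+B$. Let $v$ be the minimizer defining $\kappa$ at the origin. Projecting an infeasible mean on $P$ and adding $\Gamma v$ shows that $d_i\le|h_i|+\kappa B$. So $V\le G_m$ if $\bar\kappa=\kappa$. If instead $\bar\kappa^2=k+1$, the infeasible arms contribute at most $B^{-2}\le G_m$ to $V$. This proves (6).

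Let $\rho=\frac18\sqrt{n/G_m}$, with $T$ large enough that $n\ge K$, and suppose all $\xi_i<\rho$. Lemma 2 and (6) give $\rho<\hat\rho<32\omega\rho$. So some round $s$ has $\rho\le\rho_s<2\rho$. In that round and all earlier ones, $\mu_i\in C_i$ for every $i$, so accepted arms are feasible.

Suppose round $s$ is reached. While fewer than $m$ arms are accepted, some arm in $P_\Gamma$ is unaccepted. The ball of the arm chosen for sampling therefore meets $P_\Gamma$. It also meets $P^c$, since that arm is unaccepted. Hence $g_\Gamma(\mu_i)\le2\rho_s/\sqrt{N_i}$ whenever arm $i$ is chosen.

By (3), the round reads at most $4\rho_s^2V_\Gamma<64\rho^2G_m=n$ samples after its first $K$. So it returns $m$ feasible arms. By (2), $L_{[\epsilon,B]}\le128(R+2)=O(\log\omega)$. ∎

### 5.5 Lower Bounds in Theorems 3 and 4

**The construction.** Move the origin to a point attaining the maximum in the definition of $\kappa$, using the apex for a cone. Let $v$ be the minimizer there, so $\|v\|=\kappa$. By minimality, some constraint tight at the origin has a normal $a$ with $a^\top v=-1$.

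Choose $\gamma_*>0$ such that $h(\gamma v)=\gamma$ for $0<\gamma\le\gamma_*$. Any $\gamma_*$ works for a cone, and any sufficiently small one works for a polytope. Take $t\in(0,1]$, $1\le n\le k$, and $0<\gamma_0<\dots<\gamma_n<\gamma_*$. The base point $\theta$ has arms
$$\theta_i=\gamma_i\big(v+(1+t)a\big),\qquad i=0,\dots,n.$$
These are infeasible because $a^\top\theta_i=t\gamma_i>0$. Add $m-1$ feasible *filler* arms at $\gamma_*v$ and $k-n$ infeasible filler arms at $\gamma_*a$.

Obtain $\theta^{(i)}$ by moving arm $i$ to $\gamma_iv$, a distance $\ell_i=(1+t)\gamma_i$. This instance has margin $\gamma_i$ and exactly $m$ feasible arms. The feasible sets of these instances are distinct.

If $y\in P_\gamma$, then $a^\top y\le-\gamma$. Also, $y/\gamma$ lies in the convex set whose shortest vector is $v$, so $v^\top y\ge\gamma\kappa^2$. Since $v^\top\theta_l\le\gamma_l\kappa^2$,
$$\operatorname{dist}(\theta_l,P_{\gamma_i})\ge\max\{\gamma_i+t\gamma_l,\ \kappa(\gamma_i-\gamma_l)\}.\tag{7}$$
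Each filler contributes at most $\gamma_*^{-2}$ to $G_m(\theta^{(i)})$.

Suppose that $\gamma_i^2G_m(\theta^{(i)})\le u_i$ for all $i$. Lemma 4 with $\sigma_i=1/((1+t)^2u_i)$ shows that every algorithm satisfies
$$\max_i\frac1{G_m(\theta^{(i)})E(\theta^{(i)})}\ge\frac2{(1+t)^2}\Big(\sum_i\frac1{u_i}-\max_i\frac1{u_i}\Big).\tag{8}$$
Below, write $s_i=1+i/\kappa^2$.

**Theorem 3.** Take $t<1$, $n=k$, and $\gamma_i=\gamma_*t^{2(k+1-i)}$. Use the second term of (7) for $l<i$ and the first for $l>i$. This gives
$$\gamma_i^2G_m(\theta^{(i)})\le1+\frac{i}{\kappa^2(1-t^2)^2}+Kt^2.$$
As $t\to0$, the right side tends to $s_i$. So (8) gives $L\ge2\sum_{i=1}^k1/s_i=2\Lambda$. ∎

**Theorem 4.** Take $t=1$ and $\gamma_*=\sqrt K\,B$. We use two sequences in $[\epsilon,B]$. For both, the fillers contribute at most 1 in total to $\gamma_i^2G_m(\theta^{(i)})$.

*First sequence.* Let $\gamma_0=\epsilon$ and $\gamma_{l+1}=\gamma_l(1+1/s_l)$. Let $n\le k$ be the largest index with $\gamma_n\le B$. Since $\gamma_1=2\epsilon$, we have $n\ge1$.

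Because $s_{l+1}\le s_l+1$, the ratio $s_l/\gamma_l$ is nonincreasing. So, for $l>i$,
$$\frac1{\gamma_l^2}=\frac{s_{l-1}}{\gamma_l}\Big(\frac1{\gamma_{l-1}}-\frac1{\gamma_l}\Big)\le\frac{s_i}{\gamma_i}\Big(\frac1{\gamma_{l-1}}-\frac1{\gamma_l}\Big).$$
Using (7), we bound the contributions to $\gamma_i^2G_m(\theta^{(i)})$ as follows.

- Arms $l>i$ contribute at most $s_i$, by telescoping.
- Arms with $0<i-l\le s_i$ contribute at most 1 each, so at most $s_i$ in total.
- If $i-l>s_i$, then $\gamma_i/\gamma_l\ge1+(i-l)/s_i>2$. These arms contribute at most $4i/\kappa^2=4(s_i-1)$.
- Arm $i$ and the fillers contribute at most 2.

So we may take $u_i=6s_i$. With $\lambda=\sum_{i=1}^n1/s_i\ge1/2$, inequality (8) gives $L_{[\epsilon,B]}\ge\lambda/12$. If $n=k$, then $\lambda=\Lambda$. Otherwise,
$$\log(B/\epsilon)<\log(\gamma_{n+1}/\gamma_0)\le1+\lambda\le3\lambda.$$
In both cases,
$$L_{[\epsilon,B]}\ge\tfrac1{36}\min\{\log(B/\epsilon),\Lambda\}.\tag{9}$$

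*Second sequence.* Let $n=\lfloor\bar\kappa\rfloor$, which lies between 1 and $k$. Let $\gamma_i=\epsilon(1+i/\kappa)\le2\epsilon$.

Arms $l\ge i$ contribute at most $n-i+1$. By (7), arms $l<i$ contribute at most $\sum_{p\ge1}4/p^2<7$. So we may take $u_i=n-i+9$, and (8) gives
$$L_{[\epsilon,B]}\ge\frac12\sum_{p=1}^n\frac1{p+9}\ge\frac1{20}\log(n+1)\ge\frac1{20}\log\bar\kappa.\tag{10}$$

Since $\log\omega\le2\max\{\log(B/\epsilon),\log\bar\kappa\}$, inequalities (9) and (10) prove the lower bound with $c=1/72$. ∎

## 6 CONCLUSION

Sharp corners help an agent that knows the margin, because arms near a corner are far from the deep part of the feasible region. An agent without the margin cannot keep that advantage on every instance. Relative to $G_m$, the worst-case price is $(2+o(1))\kappa^2\log(1+(K-m)/\kappa^2)$ as $K-m$ grows, uniformly over cones and for each fixed polytope.

The matching bounds concern large budgets, and we have not optimized the lower-order constants in MD-SCREEN for practical use. The benchmark $G_m$ also gives no credit for having more than $m$ feasible arms. It remains open how corners interact with such a surplus, and what the leading constant is when the margin has a bounded range.
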